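\documentclass[pra,notitlepage,amsmath,amssymb]{revtex4}

\usepackage{hyperref}

\def\R{\operatorname{Re}}
\def\I{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\def\bbE{{\mathbb E}}

\begin{document}

\title{Counting free fermions on a line:
an elementary proof of the periodic Fisher--Hartwig expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the complete large-distance expansion of the
sine-kernel determinant which counts zero-temperature free fermions on a
segment. The two jumps of the symbol are replaced by strings of zeros and poles,
so that the determinant becomes a finite sum. This sum splits into Fisher--Hartwig
branches, and each branch is expanded by Taylor's formula. The proof uses
no Riemann--Hilbert problem, no Painlev\'e equation, and no prior knowledge of the leading
asymptotics. The expansion comes out periodic in the counting parameter, as
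conjectured by Ivanov, Abanov, and Cheianov. It holds uniformly for
bounded complex values of this parameter, including the lines where the
leading branch switches.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}
\label{sec:motivation}

A Wiener--Hopf determinant is the determinant of a convolution operator
restricted to a segment. For a smooth symbol without zeros or winding, it depends
exponentially on the length of a long segment. Jumps of the symbol add a
power-law factor, described by the Fisher--Hartwig formula \cite{BW83,BSW}.
The basic example is the generating function $\chi(\kappa,x)$ for the number of
free fermions on a segment of dimensionless length $x$. It behaves as a multiple of
$e^{2i\kappa x}x^{-2\kappa^2}$ when the counting parameter satisfies $|\R\kappa|<1/2$.

The function $\chi$ has period one in $\kappa$, while this asymptotic expression
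does not. Its translates by integers are called Fisher--Hartwig branches.
For Toeplitz determinants, it is known that equally large leading branches must be added \cite{DIK}.
Refs.~\onlinecite{Kozlowski,KKMST,AIQ} proposed that the whole asymptotic series is the
sum of all branches, each with its own corrections in $1/x$.

Ivanov, Abanov, and Cheianov \cite{IAC} established an expansion of $\chi$ to all
orders, away from half-integer values of $\R\kappa$. They conjectured that it is periodic
in $\kappa$, checked this to the 15th order, and also conjectured that it remains valid on the excluded lines.
Their derivation starts from the matrix Riemann--Hilbert analysis of
Ref.~\onlinecite{CZ}, with local solutions built from Tricomi functions. It
solves the matching problem order by order, integrates the resulting series for
$\partial_x\ln\chi$, and takes the integration constant from earlier work.

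Periodic series of this kind also occur for Painlev\'e tau functions, of which
$\chi$ is an example. The Painlev\'e VI series over pairs of partitions
\cite{GIL,GL} was used in Ref.~\onlinecite{LNR} to conjecture
connection formulas for Painlev\'e V. Nagoya and Nakagawa \cite{NN} recently
derived the periodic Painlev\'e V series at infinity by a degeneration, and
Nagoya \cite{Nagoya} expressed its coefficients through two coupled Laguerre integrals.
The degeneration is taken coefficient by coefficient in a formal series, whereas the counting problem
requires a remainder estimate for a given determinant.

In this work, we prove the expansion directly in its periodic form, with the constant
factor included. For small real $\kappa$, we approximate the symbol by a rational function. The
determinant is then a finite sum, in which each branch becomes a probabilistic average with bounded
moments. The three-circles theorem carries the result to all complex $\kappa$.

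Several ingredients are borrowed, although we prove them in the form needed.
The finite sum goes back to Day and B\"ottcher \cite{Day,Boettcher}.
Basor and Widom \cite{BW02} applied an exact determinant identity to a smoothed singular symbol.
Closest to our route is the low-temperature analysis of the Bose gas by Kozlowski, Maillet,
and Slavnov \cite{KMS}. They sort strings of zeros near the two Fermi points into branches
and sum each branch to leading order. The probability measures that appear are the
$z$-measures \cite{BO}, whose polynomial moments and Laguerre limit are known \cite{Olshanski}.
Our formula for the coefficients is of the same type as that of Ref.~\onlinecite{Nagoya}.
What we add is the control of the remainder to all orders and its extension to complex $\kappa$.

\section{Formulation of the problem}
\label{sec:formulation}

For a symbol $f(k)$ with $f-1$ integrable, let $W_L[f]$ be the operator on $L^2(0,L)$
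such that $W_L[f]-1$ has the kernel $\int\frac{dk}{2\pi}[f(k)-1]e^{-ik(s-s')}$.
Let $n_F(k)$ be the indicator function of $|k|<k_F$. The generating function
for the number of fermions on a segment of length $L$ is
\begin{equation}
\chi(\kappa,x)=\det W_L\left[1+(e^{2\pi i\kappa}-1)\,n_F\right],\qquad x=k_FL\, .
\label{chi-def}
\end{equation}
It is entire and periodic in $\kappa$. It depends on $k_F$ and $L$ only through $x$, so we are free to choose $L$.

We now list the textbook facts used in the proof.

{\it Determinants} \cite{Simon}. For trace-class $K$, the product
$\det(1+K)e^{-\tr K}$ is continuous in the Hilbert--Schmidt norm, and $\det(1+K)=1$ if $K$ is
a Volterra operator. If $A-1$ and $B$ are of trace class, then
\begin{equation}
|\det(A+B)-\det A|\le e^{\|B\|_1}-1\qquad\text{whenever }\|A\|\le1\, .
\label{det-bound}
\end{equation}
Indeed, in finite dimension we may make $B$ diagonal by two unitary factors and expand
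in its entries. The coefficients are minors of a contraction, so their moduli are at most one.
Finite-rank approximation gives the general case. Writing the kernel as an integral of
rank-one kernels also gives $\|W_L[f]-W_L[\tilde f]\|_1\le L\|f-\tilde f\|_{L^1}/2\pi$.

{\it Partitions} \cite{Macdonald}. A box in row $i$ and column $i'$ of a partition $\lambda$
has content $c=i'-i$. We denote its hook length by $h$ and put
\begin{equation}
d_\lambda(\nu)=\prod_{\text{boxes of }\lambda}\frac{\nu+c}{h}\, ,
\qquad\text{so that}\qquad
\sum_\lambda \xi^{|\lambda|}d_\lambda(\nu)^2=(1-\xi)^{-\nu^2}\, .
\label{Cauchy}
\end{equation}
For positive integer $\nu$ this is the Cauchy identity. It extends to all $\nu$ because the
coefficients of $\xi^m$ are polynomials. Let $\Delta$ denote the Vandermonde determinant.
If $\lambda$ has at most $N$ rows, the hook--content formula states that
$d_\lambda(N)=\Delta(l_1,\ldots,l_N)/\Delta(N-1,\ldots,0)$, where $l_i=\lambda_i+N-i$.
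Otherwise $d_\lambda(N)=0$.

{\it The Barnes function} \cite{DLMF}. The product formula and the Stirling expansion for $G$ give
\begin{equation}
g(z):=G(1+z)G(1-z)=e^{-(1+\gamma_E)z^2}\prod_{m\ge1}\Big(1-\frac{z^2}{m^2}\Big)^m e^{z^2/m}\, ,
\qquad
(\ln g)''(z)=2\ln|z|+O(1/|z|)\, .
\label{Barnes}
\end{equation}
Here $\gamma_E$ is Euler's constant, and the estimate holds as $|\I z|\to\infty$ with $\R z$ bounded.

\section{Main results}
\label{sec:results}

We first define the coefficients. Let $\langle\cdot\rangle_N$ be the average over
$u_1,\ldots,u_N>0$ with density proportional to $\Delta(u)^2e^{-\sum u_i}$ (the Laguerre ensemble),
and let $p_k=\sum_iu_i^k$ for $k\ge0$. We show in Section~\ref{sec:moments} that the average of any
product of the $p_k$ is a polynomial in $N$. This defines $\langle\cdot\rangle_\nu$
for complex $\nu$. Take two independent families $p_k$ and $p'_k$, with $\nu=\kappa$ and $\nu=-\kappa$
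respectively, and define $f_n$ and $\beta_n$ by the formal series
\begin{equation}
\exp\sum_{n\ge1}f_n(\kappa)y^n=\sum_{n\ge0}\beta_n(\kappa)y^n
=\bigg\langle\exp\bigg[-2\sum_{m\ge1}\frac{T_m}{m}\Big(\frac y2\Big)^m\bigg]\bigg\rangle_{\kappa,-\kappa},
\qquad
T_m=\sum_{k+l=m}(-1)^l\binom mk p_kp'_l\, .
\label{coefficients}
\end{equation}
The expansion to be proven is
\begin{equation}
\chi(\kappa,x)\sim\sum_{j=-\infty}^{\infty}\chi_*(\kappa+j,x)\, ,\qquad
\chi_*(\nu,x)=e^{2i\nu x}(2x)^{-2\nu^2}g(\nu)^2\exp\sum_{n\ge1}f_n(\nu)(ix)^{-n}\, .
\label{expansion}
\end{equation}
Let $\chi_{J,M}$ be its truncation to the branches $|j|\le J$, with the last exponential
replaced by $\sum_{n\le M}\beta_n(\nu)(ix)^{-n}$.

\medskip\noindent
{\bf Theorem.} {\it For all integers $J,M\ge0$, as $x\to+\infty$,
\begin{equation}
\chi(\kappa,x)=\chi_{J,M}(\kappa,x)+e^{2i\kappa x}x^{-2\kappa^2}\,
O\!\left(x^{-M-1}+x^{-2(J+1)(J+1-2|\R\kappa|)}\right),
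\label{remainder}
\end{equation}
uniformly on compact subsets of the closed strip $|\R\kappa|\le1/2$.
The expansion may be differentiated term by term in $x$ and $\kappa$.
Each $f_n$ is a polynomial with rational coefficients, satisfies
$f_n(-\kappa)=(-1)^nf_n(\kappa)$, and is divisible by $\kappa^3$ (hence by $\kappa^4$ for even $n$).}
\medskip

Since $\chi$ is periodic, the closed strip covers all values of $\kappa$.
The expansion of Ref.~\onlinecite{IAC} reads
$\sum_je^{2i(\kappa+j)x}x^{-2(\kappa+j)^2}{\cal L}_j(\kappa,x)$, with Laurent series ${\cal L}_j$ in $1/x$.
The theorem contains this result and proves the conjectured relations
${\cal L}_j(\kappa,x)={\cal L}_0(\kappa+j,x)$.

Equation~(\ref{coefficients}) determines each coefficient by a finite calculation. For example,
$\langle p_1\rangle_\nu=\nu^2$ gives $f_1=\langle p_0p'_1-p_1p'_0\rangle=2\kappa^3$. The next orders are
\begin{equation}
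f_2=\frac52\kappa^4\, ,\qquad
f_3=\frac{11}2\kappa^5+\frac16\kappa^3\, ,\qquad
f_4=\frac{63}4\kappa^6+\frac{13}8\kappa^4\, ,
\end{equation}
in agreement with Ref.~\onlinecite{IAC}.

\section{Derivation using rational symbols}
\label{sec:real}

In this section, $\kappa$ is real with $0<|\kappa|\le1/4$, $x$ is large, $0<L\le1/2$, and $k_F=x/L$.
In the last step we take $L=x^{-M}$, so errors $O(L)$ are harmless.
All estimates in $x$ and $L$ are uniform in $\kappa$.

\subsection{The determinant as a finite sum}

For finite sets of complex numbers, write $(S,S')=\prod_{z\in S,\,z'\in S'}(z-z')$ and $\Sigma S=\sum_{z\in S}z$.
Let $Z$, $P$, $Q$ be disjoint, with $P$ in the half-plane $\R w>0$ and $Q$ in $\R w<0$. Suppose that
$\sigma(w)=(w,Z)/[(w,P)(w,Q)]$ is $1+O(w^{-2})$ at infinity. Then, for the symbol $\sigma(ik)$,
\begin{equation}
\det W_L[\sigma]=\sum_{S\subset Z,\ |S|=|Q|}A(S)\,e^{-L(\Sigma S-\Sigma Q)}\, ,
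\label{finite-sum}
\end{equation}
where, with $\bar S=Z\setminus S$ and a constant independent of $S$,
\begin{equation}
A(S)=\frac{(S,P)(Q,\bar S)}{(S,\bar S)(Q,P)}
={\rm const}\cdot\frac{\Delta(S)^2}{(S,Q)^2\prod_{z\in S}\sigma'(z)}\, .
\label{amplitude}
\end{equation}

To prove this, let $R_q$ be the residue of $\sigma$ at $q$. Closing the Fourier integral shows that
$W_L[\sigma]-1$ is the sum of the finite-rank kernel $\sum_{q\in Q}R_qe^{-q(s-s')}$ and the
Volterra kernel $V(s-s')$, where $V(s)=-\sum_{q\in P\cup Q}R_qe^{-qs}$ for $s>0$ and $V(s)=0$ for $s<0$.
Under the Laplace transform $\int_0^\infty ds\,e^{ws}$, with $\R w$ large and negative, $1+V$ becomes
multiplication by $\sigma(w)$. Partial fractions for $1/[\sigma(w)(q-w)]$ then give
\[
(1+V)^{-1}e^{-qs}=\sum_{z\in Z}\frac{e^{-zs}}{\sigma'(z)(z-q)}\, .
\]
Since $\det(1+V)=1$, we obtain
\[
\det W_L[\sigma]=\det_{q,q'\in Q}\bigg[\delta_{qq'}+R_q\sum_{z\in Z}
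\frac{1-e^{-L(z-q')}}{\sigma'(z)(z-q)(z-q')}\bigg]\, .
\]
The residues of $1/[\sigma(w)(w-q)(w-q')]$ sum to zero, so the terms without an exponential cancel
$\delta_{qq'}$. The Cauchy--Binet formula and the Cauchy determinant now give Eq.~(\ref{finite-sum}) with
the second form of $A(S)$, the constant being $\Delta(Q)^2\prod_{q\in Q}(-R_q)$.
Writing $R_q$ and $\sigma'(z)$ as products gives the first form.

\subsection{Choice of the symbol}

Put $b=-ik_F$, $a=2b$, and $\gamma=(b+\kappa)^2-b^2=a\kappa+\kappa^2$.
The letters $r,r'$ will denote elements of ${\mathbb Z}+1/2$. By the product formula for the cosine,
\begin{equation}
\sigma_n(w):=\prod_{|r|<n}\frac{(w-r)^2-(b+\kappa)^2}{(w-r)^2-b^2}
\ \longrightarrow\
\sigma_\infty(w)=\frac{\cos2\pi w+\cosh2\pi(k_F+i\kappa)}{\cos2\pi w+\cosh2\pi k_F}\, ,
\label{symbol}
\end{equation}
locally uniformly away from the poles. The limit $n\to\infty$ is always taken at fixed $\kappa$, $x$, and $L$.

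The function $\sigma_\infty(ik)$ differs from the step symbol in Eq.~(\ref{chi-def}) by
$O(e^{-2\pi||k|-k_F|})$. The two operators therefore differ by $O(L)$ in trace norm.
The step symbol has modulus one, so its operator is a contraction, and Eq.~(\ref{det-bound}) gives
$\chi=\det W_L[\sigma_\infty]+O(L)$.

For large $n$, each factor omitted from $\sigma_n(ik)$ has the logarithm $-\gamma(ik-r)^{-2}+O(|ik-r|^{-4})$.
Replacing the sum over $|r|>n$ by an integral, we find, uniformly in real $k$,
\[
\sigma_n(ik)=\sigma_\infty(ik)\left[1+\frac{2\gamma n+O(1)}{n^2+k^2}\right].
\]
Thus $\sigma_n-\sigma_\infty$ tends to zero in $L^2(dk)$, and its integral tends to $2\pi\gamma$.
So $W_L[\sigma_n]-W_L[\sigma_\infty]$ tends to zero in the Hilbert--Schmidt norm, and its trace tends to
$L\gamma$. We conclude that
\begin{equation}
\chi(\kappa,x)=e^{-L\gamma}\lim_{n\to\infty}\det W_L[\sigma_n]+O(L)\, .
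\label{approximation}
\end{equation}

\subsection{Sorting the terms into branches}

The poles of $\sigma_n$ are $P=\{\pm b+r\}$ and $Q=\{\pm b-r\}$, with $0<r<n$. Its zeros form two strings
$\pm(b+\kappa)+r$, with $|r|<n$. A set $S$ in Eq.~(\ref{finite-sum}) takes $n+j$ zeros from the first string and $n-j$ from
the second, for some integer $j$. It is therefore labeled by $j$ and two partitions $\lambda$, $\mu$:
\begin{equation}
S=\{b+\nu+\lambda_i-i+\tfrac12\}_{i\le n+j}\cup\{-b-\nu+\mu_i-i+\tfrac12\}_{i\le n-j}\, ,
\qquad \nu=\kappa+j\, .
\end{equation}
Every triple $(j,\lambda,\mu)$ occurs once $n$ is large enough. Summing the elements of $S$ gives
\begin{equation}
e^{-L(\gamma+\Sigma S-\Sigma Q)}=e^{2i\nu x}e^{-L(\nu^2+|\lambda|+|\mu|)}\, .
\label{energy}
\end{equation}
We claim that, for a fixed triple,
\begin{equation}
\lim_{n\to\infty}A(S)=\Omega(\nu)\,d_\lambda(\nu)^2d_\mu(-\nu)^2X^2\, ,\qquad
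\Omega(\nu)=\frac{g(\nu)^2g(a+\nu)^2}{g(a)\,g(a+2\nu)}\, ,
\label{limit}
\end{equation}
where, with $c$ and $c'$ running over the contents of the boxes of $\lambda$ and $\mu$,
\begin{equation}
X=\prod_c\frac{a+\nu+c}{a+2\nu+c}\ \prod_{c'}\frac{a+\nu-c'}{a+2\nu-c'}\
\prod_{c,c'}\left[1-\frac1{(a+2\nu+c-c')^2}\right]^{-1}.
\label{X}
\end{equation}
Equations~(\ref{energy})--(\ref{X}) involve $\kappa$ and $j$ only through $\nu$. This is the reason for the periodicity.

First let $\lambda=\mu=\emptyset$, and use the first form in Eq.~(\ref{amplitude}).
Moving $|j|$ points of $S$ and $|j|$ points of $\bar S$ from the far end of one string to that of the other turns these sets into
$\{\pm(b+\nu)-r\}$ and $\{\pm(b+\nu)+r\}$, with $0<r<n$. Each move has bounded length.
A moving point $z\in S$ enters $A$ through $(z,P)/(z,\bar S)$. The points of $P$ and $\bar S$ form $2n$
pairs of bounded separation, all at distance at least $n-O(1)$ from $z$. The logarithmic derivative in $z$ is
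therefore $O(1/n)$, and the same holds for $z\in\bar S$. So the moves do not affect the limit. After them,
\[
A=\prod_{0<r,r'<n}\phi(r+r')\, ,\qquad
\phi(m)=\frac{(m^2-\nu^2)^2\,[m^2-(a+\nu)^2]^2}{m^4\,(m^2-a^2)\,[m^2-(a+2\nu)^2]}\, .
\]
Since $2\nu^2+2(a+\nu)^2=a^2+(a+2\nu)^2$, we have $\phi(m)=1+O(m^{-4})$, and $A$ tends to $\prod_{m\ge1}\phi(m)^m$.
The same identity cancels the exponentials in Eq.~(\ref{Barnes}), so this product equals $\Omega(\nu)$.

Now add the boxes, using the second form in Eq.~(\ref{amplitude}). The factors $\sigma_n'(z)$ do not change in the limit,
because $\sigma_\infty$ has period one and simple zeros. It remains to follow $\Delta(S)/(S,Q)$.
A box of $\lambda$ moves a point from $b+\nu+c-\frac12$ to $b+\nu+c+\frac12$. For $\mu=\emptyset$, the total change is the product
over these boxes of
\[
\frac{n+j+c}{h}\cdot\frac{a+2\nu+c+n-j}{a+2\nu+c}\cdot
\frac{(\nu+c)(a+\nu+c)}{(\nu+c+n)(a+\nu+c+n)}
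\ \longrightarrow\ \frac{\nu+c}{h}\cdot\frac{a+\nu+c}{a+2\nu+c}\, .
\]
The first factor comes from the hook--content formula for the first string. The other two are telescoping products over the
second string and over $Q$. The boxes of $\mu$ give the same factors with the signs of $a$, $\nu$, $j$ reversed.
Finally, when both partitions are present, the differences between the strings give an extra factor
$\delta^2/[(\delta+1)(\delta-1)]$ for each pair of boxes, where $\delta=a+2\nu+c-c'$. This proves Eq.~(\ref{limit}).

The logarithm of $\Omega(\nu)/g(\nu)^2$ is minus a second difference of $\ln g$. Hence, for bounded $\nu$, Eq.~(\ref{Barnes}) gives
\begin{equation}
\Omega(\nu)=g(\nu)^2(2k_F)^{-2\nu^2}\left[1+O(1/k_F)\right].
\label{Omega}
\end{equation}

\subsection{A bound on the tails}

Let $E=\R(\Sigma S-\Sigma Q)=\nu^2-\kappa^2+|\lambda|+|\mu|$, and note that $E\ge|\lambda|+|\mu|$.
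To discard large $j$ and large partitions, we prove that, with an absolute constant $c_0>0$,
\begin{equation}
\limsup_{n\to\infty}\sum_S|A(S)|\,e^{-LE/2}x^{|j|}\le L^{-c_0}\, .
\label{tail}
\end{equation}

It suffices to bound the sum of $\tau(S)=|A(S)|e^{-LE/2}x^{\pm j}$ for each sign. By Eq.~(\ref{amplitude}),
$\tau(S)=|\Delta(S)|^2\prod_{z\in S}\omega(z)$ for some positive weight $\omega$. These numbers are the squared moduli of the maximal minors of
a $4n\times2n$ matrix. Let $S_0$ be the set of zeros in the left half-plane, which has $j=E=0$. Multiply the matrix by the inverse of
its $S_0$ block, and call the remaining block $B$. The Cauchy--Binet formula gives
\[
\sum_S\frac{\tau(S)}{\tau(S_0)}=\det(1+B^*B)\le e^{\tr B^*B}
=\exp\sum_{|S\setminus S_0|=1}\frac{\tau(S)}{\tau(S_0)}\, .
\]
Since $\tau(S_0)\to|\Omega(\kappa)|=O(1)$, we only need the last sum to be $O(\ln L^{-1})$ in the limit.

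A set in that sum is obtained by replacing $-z'$ with $z$, where $z,z'\in\bar S_0=-S_0$. For it, $E=\R(z+z')$ and
\[
\left|\frac{A(S)}{A(S_0)}\right|=\frac{\alpha(z)\alpha(z')}{|z+z'|^2}\, ,\qquad
\alpha(z)=\left|\frac{(z,S_0)(z,P)}{(z,Q)(z,\bar S_0\setminus\{z\})}\right| .
\]
For $z=b+\kappa+r$, with products over nonzero integers $m$,
\[
\alpha(z)=\left|\frac{\prod_{r<m<r+n}\psi(m)}{\psi'(0)\prod_{r-n<m<r}\psi(m)}\right| ,\qquad
\psi(m)=\frac{m\,(m+a+2\kappa)}{(m+\kappa)(m+a+\kappa)}\, .
\]
Here $1/\psi'(0)=O(1)$. Put $\rho(r)=|r/(r+a)|$, an even function of $r$. Uniformly in the imaginary number $a$,
\[
\ln|\psi(m)|=-\kappa\R\left(\frac1m-\frac1{m+a}\right)+O(m^{-2})
=\kappa\ln\frac{\rho(m-\frac12)}{\rho(m+\frac12)}+O(m^{-2})\, .
\]
The products thus telescope up to a bounded factor. The other string follows by reversing the signs of $b$ and $\kappa$, and so
\[
\alpha\big(\pm(b+\kappa)+r\big)\le C\left[\frac{\rho(r)^2}{\rho(n+r)\rho(n-r)}\right]^{\pm\kappa}
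\]
with an absolute constant $C$. As $n\to\infty$, the right-hand side is bounded uniformly in $r$ and tends to $C\rho(r)^{\pm2\kappa}$. The factor
$e^{-LE/2}$ allows us to pass to this limit in the sum, by dominated convergence.

There are two cases. If $z$ and $z'$ lie on different strings, then $j=0$ and $z+z'=r+r'$. The ratio $\rho(r)/\rho(r')$ lies between $1$
and $r/r'$, and $2|\kappa|\le1/2$. These terms therefore contribute at most a constant times
\[
\sum_{r,r'>0}\frac{e^{-L(r+r')/2}}{(r+r')\sqrt{rr'}}
=O\bigg(\sum_{m\ge1}\frac{e^{-Lm/2}}{m}\bigg)=O(\ln L^{-1})\, .
\]
If they lie on the same string, then $|j|=1$ and $|z+z'|\ge2k_F$. Using $\rho(r)^{\pm2\kappa}\le1+(2k_F/r)^{1/2}$, we bound their
contribution by a constant times
\[
\frac{x}{k_F^2}\bigg(\sum_{r>0}e^{-Lr/2}\Big[1+(2k_F/r)^{1/2}\Big]\bigg)^2
=O\left(\frac{x}{k_F^2}\cdot\frac{k_F}{L}\right)=O(1)\, .
\]
This proves Eq.~(\ref{tail}).

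\subsection{Averages over partitions}
\label{sec:moments}

Let $\xi=e^{-L}$. For real $\nu$, Eq.~(\ref{Cauchy}) shows that $(1-\xi)^{\nu^2}\xi^{|\lambda|}d_\lambda(\nu)^2$ is a probability
distribution on partitions. Denote its expectation by $\bbE_\nu$, and put
\[
p_0(\lambda)=\nu\, ,\qquad p_k(\lambda)=kL^k\sum_cc^{k-1}\quad(k\ge1)\, .
\]
We show that the Laguerre moments are polynomials and that, for bounded real $\nu$,
\begin{equation}
\bbE_\nu\left[p_{k_1}(\lambda)\cdots p_{k_\ell}(\lambda)\right]
=\langle p_{k_1}\cdots p_{k_\ell}\rangle_\nu+O(L)\, .
\label{moments}
\end{equation}
We may assume that all $k_i\ge1$. Write the product on the left as $L^DF(\lambda)$, with $D=\sum k_i$, and let $t=\xi/(1-\xi)$.

First let $\nu=N$ be a positive integer. Summing the contents row by row shows that $F$ is a symmetric polynomial in $l_i=\lambda_i+N-i$.
Its part of top degree is the product of the power sums of orders $k_1,\ldots,k_\ell$. By the hook--content formula,
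$\bbE_NF=\bbE_{\rm geo}[F\Delta^2]/\bbE_{\rm geo}[\Delta^2]$, where now the $l_i\ge0$ are independent with the law $(1-\xi)\xi^l$.
Write $l^{\downarrow m}=l(l-1)\cdots(l-m+1)$. Differentiating the geometric series gives
\[
\bbE_{\rm geo}\left[l^{\downarrow m}(l+1)\cdots(l+k)\right]=(m+k)!\,t^m(1+t)^k
=t^m(1+t)^k\int_0^\infty u^{m+k}e^{-u}du\, .
\]
Expand $F\Delta=\sum_{\bf m}C_{\bf m}\prod_il_i^{\downarrow m_i}$, and write the other factor $\Delta$ as the determinant of the monic polynomials
$(l_i+1)\cdots(l_i+k)$, $0\le k<N$. Then
\[
\bbE_{\rm geo}[F\Delta^2]=(1+t)^{\binom N2}\sum_{\bf m}C_{\bf m}\,t^{\sum m_i}
\int\Delta(u)\prod_iu_i^{m_i}e^{-u_i}du_i\, .
\]
The integral vanishes unless the $m_i$ are distinct, so only terms with $0\le\sum m_i-\binom N2\le D$ contribute. Dividing by the case $F=1$, we see that
$\bbE_NF$ is a polynomial in $t$ of degree $D$, with leading coefficient $\langle p_{k_1}\cdots p_{k_\ell}\rangle_N$.

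For any real $\nu$, the function $\bbE_\nu F$ is analytic in $|\xi|<1$. By its definition, its Taylor coefficients in $t$ are polynomials in $\nu$ with
rational coefficients. Those of order above $D$ vanish at all positive integers, hence identically. The coefficient of $t^D$ is the
required polynomial $\langle p_{k_1}\cdots p_{k_\ell}\rangle_\nu$. Since $Lt=1+O(L)$, Eq.~(\ref{moments}) follows.

This also proves the stated properties of $f_n$. Rationality is clear. Exchanging $p$ and $p'$ multiplies $T_m$ by
$(-1)^m$, which gives the parity. For $D>0$, the moment is divisible by $\nu^2$, because $F(\emptyset)=0$ and $\nu$ divides $d_\lambda(\nu)$ for
$\lambda\ne\emptyset$. Every nonconstant monomial in Eq.~(\ref{coefficients}) contains a factor from each family and at least one positive index.
Its average is thus divisible by $\kappa^3$, and so is $f_n$.

\subsection{Taylor expansion of a branch}

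Fix an integer $M\ge1$, and take $L=x^{-M}$ and an integer $J\ge(c_0+1)M$. Put $U=1+L(|\lambda|+|\mu|)$.
By Eq.~(\ref{tail}), the terms with $|j|>J$ or $U>\sqrt x$ contribute
$L^{-c_0}O(x^{-J}+e^{-\sqrt x/2})=O(x^{-M})$ to Eq.~(\ref{approximation}). Finitely many terms remain, and we let $n\to\infty$ in each of them:
\begin{equation}
\chi(\kappa,x)=\sum_{|j|\le J}e^{2i\nu x}\frac{\Omega(\nu)}{[2\sinh(L/2)]^{2\nu^2}}\,
\bbE\left[X^2\,{\bf 1}_{U\le\sqrt x}\right]+O(x^{-M})\, .
\label{branches}
\end{equation}
Here $\bbE$ averages $\lambda$ with $\bbE_\nu$ and, independently, $\mu$ with $\bbE_{-\nu}$. By Eq.~(\ref{Omega}), the fraction equals
$g(\nu)^2(2x)^{-2\nu^2}[1+O(L)]$.

Since $a$ is imaginary and $\nu$ is real, all the denominators in Eq.~(\ref{X}) have modulus at least $|a|=2x/L$. For $U\le\sqrt x$, we therefore have
\[
\ln X=-\sum_c\frac{\nu}{a+c}-\sum_{c'}\frac{\nu}{a-c'}+\sum_{c,c'}\frac1{(a+c-c')^2}
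+O\left(\frac{|\lambda|+|\mu|}{|a|^2}+\frac{|\lambda||\mu|}{|a|^3}\right),
\]
and the error is $O(L)$. Expand the three sums in powers of $1/a=-L/(2ix)$, which is allowed because $|c|+|c'|\le U/L$. The result is
\[
\ln X=-\sum_{m\ge1}\frac{T_m}{m\,(2ix)^m}+O(L)\, ,
\]
where $T_m$ is evaluated at $p_k=p_k(\lambda)$ and $p'_l=p_l(\mu)$, with $p'_0=-\nu$. The three sums produce the terms of $T_m$ with $l=0$, with $k=0$, and with $k,l\ge1$,
respectively.

Thus, up to a factor $1+O(L)$, $X^2$ is the exponential averaged in Eq.~(\ref{coefficients}), taken at $y=1/(ix)$. We have $|T_m|\le(CU)^m$ with $C$ depending only on $J$.
This exponential is therefore bounded for $|y|\le1/(CU)$. By Cauchy's estimates, its $m$th Taylor coefficient is $O(U^m)$, and at $y=1/(ix)$ the remainder after order $M$ is
$O((U/x)^{M+1})$.

By Eq.~(\ref{moments}), every moment of $U=1+p_1+p'_1$ is bounded as $L\to0$. The remainder thus averages to $O(x^{-M-1})$.
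The indicator can be dropped from the Taylor polynomial, since $\bbE[U^m{\bf 1}_{U>\sqrt x}]\le x^{-M}\bbE[U^{m+2M}]$.
Applying Eq.~(\ref{moments}) to its coefficients, we get
\[
\bbE\left[X^2\,{\bf 1}_{U\le\sqrt x}\right]=\sum_{m\le M}\beta_m(\nu)(ix)^{-m}+O(x^{-M})\, .
\]
The branches with $M<|j|\le J$ are themselves $O(x^{-M})$. Including $\kappa=0$ by continuity, we have proven that
\begin{equation}
\chi(\kappa,x)=\chi_{M,M}(\kappa,x)+O(x^{-M})\qquad\text{uniformly for }-\tfrac14\le\kappa\le\tfrac14\, .
\label{real-case}
\end{equation}

\section{Extension using the three-circles theorem}
\label{sec:complex}

For complex $\kappa$, a crude bound is enough. Take $L=1$, and let $K$ be the operator with the kernel $\sin x(s-s')/[\pi(s-s')]$ on $(0,1)$.
It is the compression of a projection, so its eigenvalues $\eta$ lie in $[0,1]$. Moreover,
\[
\tr K=\frac x\pi\, ,\qquad
\tr(K-K^2)=\int_0^1ds\int_{s'\notin(0,1)}ds'\,\frac{\sin^2x(s-s')}{\pi^2(s-s')^2}=O(\ln x)\, .
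\]
The function $(1-\eta+\eta e^{2\pi i\kappa})e^{-2\pi i\kappa\eta}$ is smooth and equals one at $\eta=0$ and $\eta=1$. For $\kappa$ in a compact set, its modulus is thus at most
$e^{C\eta(1-\eta)}$. Multiplying over the eigenvalues shows that $e^{-2i\kappa x}\chi$ grows at most as a power of $x$.
Also $|x^{-2(\kappa+j)^2}|\le x^{2(\I\kappa)^2}$ for every $j$. Hence the entire function
\[
{\cal R}_M(\kappa,x)=e^{-2i\kappa x}\left[\chi(\kappa,x)-\chi_{M,M}(\kappa,x)\right]
\]
is $O(x^{c_1})$ on each compact set, with an exponent $c_1\ge0$ that does not depend on $M$.

Put $\kappa=(\zeta+\zeta^{-1})/8$. The unit circle maps onto $[-1/4,1/4]$, where ${\cal R}_M=O(x^{-M})$ by Eq.~(\ref{real-case}).
Any compact set lies in the image of an annulus $1\le|\zeta|\le\zeta_0$. Choose $c_1$ for the circle $|\zeta|=\zeta_0^2$.
By Hadamard's three-circles theorem, the logarithm of the maximum modulus is convex in $\ln|\zeta|$. On the compact set we therefore have
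\begin{equation}
{\cal R}_M(\kappa,x)=O\big(x^{(c_1-M)/2}\big)\, .
\label{complex-case}
\end{equation}
Since $M$ is arbitrary, this beats any prescribed power of $x$. The error of a given truncation is then bounded by a constant times the largest omitted power, which is
Eq.~(\ref{remainder}).

It remains to justify differentiation. For $\kappa$, Cauchy's estimates apply directly to Eq.~(\ref{complex-case}). For $x$, we repeat the argument.
A complex shift $x\to x+\epsilon$, with $|\epsilon|\le1$, changes $K$ by an integral of rank-one kernels over two segments of length $|\epsilon|$, hence by $O(1)$ in trace norm.
Let $H=\exp[2\pi i\kappa K+C(K-K^2)]$. Then $H^{-1}$ is uniformly bounded, and $H^{-1}[1+(e^{2\pi i\kappa}-1)K]$ is a contraction.
Equation~(\ref{det-bound}) gives $\chi(\kappa,x+\epsilon)=O(|\det H|)$. So ${\cal R}_M(\kappa,x+\epsilon)$ is $O(x^{c_1})$ for complex $\epsilon$, and it obeys
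Eq.~(\ref{complex-case}) for real $\epsilon$. By the three-circles theorem in $\epsilon$, it is smaller than any prescribed power of $x$ on a fixed disc once $M$ is large.
The same then holds for its derivatives. This completes the proof of the theorem.

\section{Summary and discussion}
\label{sec:summary}

We have derived the expansion (\ref{expansion}) from the finite sum (\ref{finite-sum}). The index of a branch counts the zeros
transferred from one Fermi point to the other. The Barnes factor comes from the term with empty partitions, the power of $x$ from that term and the
normalization (\ref{Cauchy}), and the corrections in $1/x$ from the coupling $X$ between the two Fermi points.

The other expansions of Ref.~\onlinecite{IAC} follow by differentiation. Derivatives in $\kappa$ at zero give the cumulants of the particle number.
For $|\R\kappa|<1/2$, the branch $j=0$ dominates and $g(\kappa)\ne0$. Dividing the series for $\partial_x\chi$ by that for $\chi$ then gives
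\[
\partial_x\ln\chi\sim2i\kappa-\frac{2\kappa^2}{x}
+\sum_{n\ge2}\ \sum_{|m|\le n/2}R_{n,m}(\kappa)\,x^{-n-4m\kappa}e^{2imx}\, .
\]
The restriction on $m$ holds because the $j$th branch carries the factor $x^{-2j^2}$.

With $J=\lfloor\sqrt{M/2}+1/2\rfloor$, the remainder in Eq.~(\ref{remainder}) is
$o(e^{-2x\I\kappa}x^{2(\I\kappa)^2-M})$. This is the uniform estimate proposed in the last section of Ref.~\onlinecite{IAC}, except for the factor
$x^{2(\I\kappa)^2}$. That factor is needed for nonreal $\kappa$, as the $f_1$ term shows for $\kappa=i$ and $M=0$.

Our proof concerns the continuous line and bounded $\kappa$. We have not treated the corresponding conjecture for Toeplitz determinants
at fixed lattice filling \cite{AIQ,IA}, for which Day's formula \cite{Day} would be the natural starting point.

\end{document}
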